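# A Higher-Order Primitive without Taylor-Mode Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give lower bounds for compositional automatic differentiation (AD). Huot, Staton and Vákár proved Taylor-mode AD correct for a higher-order language with smooth first-order operations. We show that correctness can be lost by adding one higher-order primitive, even one that is extensional and defines no new first-order functions. Our example extends their simply typed language with arithmetic and the sigmoid. It has no correct derivative rule at any Taylor order. Moreover, no structure-preserving macro of the extended language into itself computes first derivatives if it represents reals by tuples of fixed length. Representing reals by functions suffices at every order. For a class of elementary libraries we find the exact boundary: all such second-order primitives have Taylor rules if and only if all operations are algebraic. Finally, we study tangent vectors formed from finite-dimensional families of programs. Dual numbers determine them at all simple types if the library is algebraic, and no Taylor order does so if it defines the sigmoid. Throughout, operations are analytic and satisfy polynomial differential equations.

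## 1. Introduction

There are two ways to differentiate a program that uses higher-order functions. One can normalize it to a first-order formula and apply the chain rule, or one can translate it construct by construct. Huot, Staton and Vákár [HSV22] analyse the second method. Their macro $\mathcal D_{(k,R)}$ replaces each real by its derivatives of order at most $R$ in $k$ directions. It is correct for any smooth first-order operations, given terms for their derivatives.

This paper asks how far that theorem extends when primitives may take functions as arguments. We exhibit a language for which the first method works and the second is impossible with any fixed number of reals per real.

**Higher-order primitives and differentiation.** Take a formula in $x$ built from constants, $+$, $*$ and the sigmoid $\varsigma(z)=1/(1+e^{-z})$. Replace each occurrence of $x$ by the number of sigmoids that enclose it, and call the resulting number $\mathsf{depth}$. For instance,
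$$\mathsf{depth}\big(\lambda x.\;x+\varsigma(3*x+\varsigma(x))\big)=0+\varsigma(3+\varsigma(2)).$$
This appears to inspect syntax. We prove that the result depends only on the function that the formula denotes. So $\mathsf{depth}$ is an extensional primitive of type $(\mathbf{real}\to\mathbf{real})\to\mathbf{real}$. It can be eliminated from every first-order program, so these programs remain analytic and have definable derivatives.

Now compare
$$\mathsf{depth}(\lambda x.\,\varsigma(hx))=\varsigma(h)\qquad\text{and}\qquad \mathsf{depth}\big(\lambda x.\,\tfrac12+\tfrac14hx\big)=\tfrac12 .$$
At $h=0$, the two arguments have the same dual-number translation. The two results have different derivatives.

**From the example to its cause.** The obstruction comes from transcendental operations, and it disappears when all operations are algebraic. The same distinction bears on the search for canonical derivatives at higher types. It is suggested in [HSV22, §7.2] that function types in programming should be viewed as locally finite-dimensional. One way to make this precise is to use only definable families as plots. This gives every program a canonical derivative, and we ask when AD determines the resulting tangent vectors.

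**Related work and context.** Correctness of forward AD has been extended to ML-family languages [LV22] and to expected values [LHSM23]. Sherman, Michel and Carbin [SMC21] and Di Gianantonio, Edalat and Gutin [DEG22] give correct derivatives for particular higher-order primitives, including integration. Manzyuk et al. [M+19] exhibit a failure of forward AD on higher-order functions. That failure comes from confusing perturbation tags, and they give repairs. We know of no earlier extensional, conservative primitive for which all rules, or all macros of finite width, are excluded.

Our extensionality proof rests on Ax's theorem [Ax71]. For arithmetic with $\exp$ alone, extensionality also follows from the description of exponential identities by van den Dries [vdD84] and Henson and Rubel [HR84]. Johnson [Joh26] uses related transcendence results to treat a parameter differently in coefficients and in exponents. Our width bound uses real-valued communication in the style of Abelson [Abe80], with a standard fooling-set argument. Our tangent spaces adapt Hector's internal tangent spaces, as presented by Christensen and Wu [CW14]. The congruence in Section 6 is a form of the classical $p$-curvature; see [LL25].

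**Summary of contributions.** We use product and function types, and libraries satisfying condition (N) below.

- For algebraic libraries, every conservative second-order primitive has correct Taylor rules of all orders (Theorem 3.3).
- For elementary libraries, the converse holds (Theorem 4.3).
- With $\mathsf{depth}$ and the sigmoid, no macro of finite width computes first derivatives. The target may use $\mathsf{depth}$ and any elementary library without logarithmic operations (Theorem 5.3). A macro that sends reals to functions is correct (Proposition 5.2).
- We give an exact criterion for dual numbers to determine tangents of programs at all types. Algebraic libraries meet it, and no library defining the sigmoid does (Theorems 6.1 and 6.2).

## 2. Rudiments: libraries, macros and Taylor representations

### 2.1. The language

A *library* $\Sigma$ is a set of real-analytic operations $\mathbb R^n\to\mathbb R$ that includes all constants, $+$ and $*$. A *formula* is a term built from real variables and operations alone. Write $C_d$ for the set of functions $\mathbb R^d\to\mathbb R$ denoted by formulas. We require:

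> **(N)** Each $n$-ary operation lies in a finitely generated $\mathbb R$-subalgebra of $C_n$ that contains the coordinates and is closed under partial derivatives.

Such functions are called *Noetherian*. For example, $\varsigma'=\varsigma(1-\varsigma)$, so arithmetic with the sigmoid is a library.

Every $f\in C_d$ inherits the property in (N). For $f=\mathsf{op}(g_1,\dots,g_n)$, take the coordinates, the generators for the $g_i$, and the functions $a(g_1,\dots,g_n)$ with $a$ a generator for $\mathsf{op}$. In particular, $C_d$ is closed under differentiation.

Let $L(\Sigma)$ be the simply typed language of [HSV22, §3], with $\mathbf{real}$, finite products, function types and the operations of $\Sigma$. A *first-order program* is a term $x_1,\dots,x_d:\mathbf{real}\vdash t:\mathbf{real}$. It may have higher-order subterms. We use the usual long $\beta\eta$-normal forms, reading pattern matching as projection. Composition is written $f;g$, in diagrammatic order.

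### 2.2. Elementary libraries

A library is *elementary* if each operation has been assigned one of the following kinds. Here $Q$ is a nonzero complex polynomial and $\omega,\omega'$ are nonzero complex numbers. The last three kinds are unary. Constants, $+$ and $*$ are assigned the first kind.

| Kind | Equation satisfied by $g$ | Weight $\kappa$ | Examples |
|---|---|---|---|
| algebraic | $Q(z_1,\dots,z_n,g(z))=0$ | $0$ | $1/\sqrt{1+z^2}$ |
| exponential | $Q(e^{\omega z},g(z))=0$ | $1$ | $\varsigma,\ \tanh,\ \exp,\ \sin,\ \cos$ |
| logarithmic | $Q(z,e^{\omega' g(z)})=0$ | $-1$ | $\arctan,\ \log(1+z^2)$ |
| mixed | $Q(e^{\omega z},e^{\omega' g(z)})=0$ | $0$ | $\log(1+e^z)$ |

A library is *algebraic* if all its operations are algebraic functions.

### 2.3. Macros

A *structure-preserving macro* $\mathcal M$ chooses a target type $\mathcal M(\mathbf{real})$ and a closed target term of the corresponding type for each primitive. It commutes with all other type and term formers. It has *width* $m$ if $\mathcal M(\mathbf{real})=\mathbf{real}^m$.

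We say that $\mathcal M$ *computes first derivatives* if there are closed terms
$$\mathsf{seed}:\mathbf{real}^2\to\mathcal M(\mathbf{real}),\qquad \mathsf{read}:\mathcal M(\mathbf{real})\to\mathbf{real}$$
such that, for every first-order program $t$,
$$\mathsf{read}\big(\mathcal M(t)[\mathsf{seed}\langle x_i,v_i\rangle/x_i]_i\big)\quad\text{denotes}\quad \textstyle\sum_i v_i\,\partial_i[\![t]\!](x).$$
The macro need not preserve primal values or respect any law of arithmetic.

Fix $k,R\ge1$ and put $J=\binom{R+k}{k}$. For smooth $f:\mathbb R^k\to\mathbb R$, let $jf:\mathbb R^k\to\mathbb R^J$ list the derivatives $\partial^\alpha f$ with $|\alpha|\le R$. The *Taylor representation* of a smooth $g:\mathbb R^d\to\mathbb R$ is the unique function $\hat g$ such that
$$(jf_1,\dots,jf_d);\hat g=j\big((f_1,\dots,f_d);g\big)$$
for all smooth $f_i$. Polynomial $f_i$ suffice to determine it.

The macro $\mathcal D=\mathcal D_{(k,R)}$ has width $J$ and sends each operation to its Taylor representation. The correctness theorem of [HSV22, §4.2] says that $[\![\mathcal D(t)]\!]$ is the Taylor representation of $[\![t]\!]$ for every first-order program $t$ of $L(\Sigma)$.

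## 3. Semantics of conservative primitives

### 3.1. Spaces with definable plots

**Definition 3.1.** A *conservative operator* is a function $P:C_n\to\mathbb R$ such that, for all $d$ and all $f\in C_{d+n}$, the function $u\mapsto P(f(u,-))$ belongs to $C_d$.

Examples are $f\mapsto f'(0)$ for any library, and $f\mapsto\int_0^1f$ for the polynomial library.

We interpret these operators using the concrete presheaf construction that underlies diffeological spaces [BH11]. A *$\Sigma$-space* is a set $X$ with a set of *plots* $\mathbb R^d\to X$ for each $d$. Plots include the constant maps and are closed under precomposition with tuples of functions from any $C_e$. Morphisms are functions that preserve plots.

This category is cartesian closed. The space $Y^X$ consists of the morphisms, and $f:\mathbb R^d\to Y^X$ is a plot when $(u,v)\mapsto f(u)(q(v))$ is a plot for every plot $q$ of $X$.

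Interpret $\mathbf{real}$ as $\mathbb R$ with plots $C_d$. Then $[\![\mathbf{real}^n\to\mathbf{real}]\!]$ is $C_n$, with plots $C_{d+n}$. The elements of $[\![(\mathbf{real}^n\to\mathbf{real})\to\mathbf{real}]\!]$ are exactly the conservative operators. We may therefore add any of them to $L(\Sigma)$. The semantics is extensional, it validates the $\beta\eta$-laws, and every first-order program still denotes an element of $C_d$.

### 3.2. Correctness of AD for algebraic libraries

A *$(k,R)$-rule* for $P$ is an element $P'$ of the translated type $[\![(\mathbf{real}^J)^n\to\mathbf{real}^J]\!]\to[\![\mathbf{real}^J]\!]$. We add it to the target language as $\mathcal D(P)$. It is *correct* if $[\![\mathcal D(t)]\!]$ is the Taylor representation of $[\![t]\!]$ for all first-order programs $t$ of $L(\Sigma)+P$.

The property of algebraic functions that we need is proved in Appendix A.

**Lemma 3.2 (Splitting the remainder).** *Let $\Sigma$ be algebraic and $f\in C_d$. The difference between $f(x')$ and its Taylor polynomial of order $R$ at $x$ is a finite sum of products of $R+1$ functions in $C_{2d}$, each of which vanishes when $x'=x$.*

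**Theorem 3.3.** *If $\Sigma$ is algebraic, every conservative operator has a correct $(k,R)$-rule for all $k,R\geq 1$.*

*Proof.* For $x\in\mathbb R^n$, let $\bar x$ be the tuple of constant jets $(x_i,0,\dots,0)$. Define
$$P'(F)_\alpha=\partial_h^\alpha\Big|_{h=0}\,P\Big(\lambda x.\sum_{|\beta|\le R}F(\bar x)_\beta\,\frac{h^\beta}{\beta!}\Big).$$
This preserves plots, because $P$ is conservative and each $C_d$ is closed under differentiation.

We use the logical relation of [HSV22, §4.2] on $k$-dimensional plots. Thus $S_{\mathbf{real}}=\{(f,jf):f\in C_k\}$, and products are related componentwise. Two plots of functions are related if their pointwise applications to related plots are related. Induction on typing shows that $[\![t]\!]$ and $[\![\mathcal D(t)]\!]$ preserve the relation, once we check the new case $(P,P')$. Taking polynomial inputs then gives correctness.

So let $(f,F)\in S_{\mathbf{real}^n\to\mathbf{real}}$, regard $f$ as an element of $C_{k+n}$, and fix $u\in\mathbb R^k$. Testing on constant plots gives $F(u)(\bar x)_\beta=\partial_u^\beta f(u,x)$. Hence $P'(F(u))$ is the jet at $0$ of $h\mapsto P(T(h,-))$, where $T(h,x)$ is the Taylor polynomial of $h\mapsto f(u+h,x)$.

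By Lemma 3.2,
$$f(u+h,x)=T(h,x)+\sum_l\prod_{i=0}^R e_{l,i}(h,x),\qquad e_{l,i}\in C_{k+n},\quad e_{l,i}(0,x)=0.$$
Give each factor its own copy of $h$:
$$\Theta(h,h_0,\dots,h_R)=P\Big(T(h,-)+\sum_l\prod_{i=0}^R e_{l,i}(h_i,-)\Big)-P(T(h,-)).$$
The function $\Theta$ is smooth by conservativity, and it vanishes whenever some $h_i=0$. Repeated use of Hadamard's lemma gives $\Theta=O(|h_0|\cdots|h_R|)$ near zero. Setting every $h_i=h$ yields
$$P(f(u+h,-))-P(T(h,-))=O(|h|^{R+1}).$$
Thus $P'(F(u))$ is the required jet. ∎

## 4. Extending the language: the depth operator

In this section $\Sigma$ is elementary.

### 4.1. Levels are extensional

The *level* of a variable occurrence in a formula is the sum of the weights of the operations that enclose it. For a formula $w$ in $x_1,\dots,x_d$, rename each occurrence of $x_j$ at level $n$ to a new variable $x_{j,n}$. Let $w^*$ be the function denoted by the result.

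**Theorem 4.1.** *If two formulas $w,w'$ denote the same function, then $w^*=w'^*$.*

We use Ax's theorem [Ax71, Theorem 3] in the following form. Let $y_1,\dots,y_r$ be complex-valued real-analytic functions on $\mathbb R^d$ that are $\mathbb Q$-linearly independent modulo constants. Then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})\ge r+\operatorname{rank}(\partial_jy_i).$$
It follows that
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(x_1,\dots,x_d,y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})\ge d+r.\tag{1}$$
Indeed, extend the list by $\lambda_1x_1,\dots,\lambda_dx_d$, choosing the scalars so that independence is kept. Each choice excludes only countably many values. Ax's bound becomes $r+2d$, and discarding the $d$ new exponentials loses at most $d$.

*Proof of Theorem 4.1.* Let $\mathcal O$ be the integral domain of complex-valued real-analytic functions that depend on finitely many of the real variables $x_{j,n}$. Let $\theta$ be the automorphism $x_{j,n}\mapsto x_{j,n+1}$, and let $\rho$ be the substitution $x_{j,n}\mapsto x_j$. Then
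$$\rho(\theta a)=\rho(a),\qquad \rho(w^*)=[\![w]\!],\qquad \mathsf{op}(u_1,\dots,u_n)^*=\theta^{\kappa}\big(\mathsf{op}(u_1^*,\dots,u_n^*)\big),$$
where $\kappa$ is the weight of $\mathsf{op}$.

Call a finitely generated $\mathbb C$-subalgebra $B\subseteq\mathcal O$ *good* if:

- it contains all $x_{j,0}$, and $\rho$ is injective on it;
- it contains pairs $a_i$ and $b_i=\exp(\theta a_i)$, for $1\le i\le r$, such that the $\rho(a_i)$ are $\mathbb Q$-linearly independent modulo constants and $\operatorname{trdeg}B\le d+r$.

The polynomial ring in the $x_{j,0}$ is good, with $r=0$. There are two ways to enlarge a good algebra $B$.

**(A)** *If $z\in\mathcal O$ is algebraic over $B$, then $B[z]$ is good.* Every nonzero element of $B[z]$ is algebraic over $B$, so it divides a nonzero element of $B$. Hence $\rho$ remains injective. The transcendence degree is unchanged.

**(B)** *If $a\in\mathcal O$, $b=\exp(\theta a)$, and one of $a,b$ lies in $B$, then $B[a,b]$ is good.*

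Suppose first that $n\rho(a)=\sum_i n_i\rho(a_i)+c$, with integers $n\ne0$ and $n_i$ and a constant $c$.

- If $a\in B$, injectivity gives $na=\sum_i n_ia_i+c$. So $b^n=e^c\prod_i b_i^{n_i}$, and (A) applies.
- If $b\in B$, the identity $b^n=e^c\prod_i b_i^{n_i}$ holds after applying $\rho$. It therefore holds in $\mathcal O$, by clearing denominators and using injectivity. So $na-\sum_i n_ia_i$ is a continuous function with constant exponential. It is constant, and $a\in B$.

If there is no such relation, append $(a,b)$ to the list. Only one generator is new, so $\operatorname{trdeg}B[a,b]\le d+r+1$. By (1), its image under $\rho$ has transcendence degree at least $d+r+1$. A surjection between finitely generated domains of equal transcendence degree is injective. This proves (B).

We now show that for every formula $v$, every good algebra has a good extension containing $v^*$. Variables are immediate. For an operation, assume inductively that its starred arguments lie in $B$.

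For an algebraic operation, use Lemma A.1 and (A). Otherwise $v=g(u)$. If $u^*$ is constant, so is $v^*$. If not, put
$$b=\exp(\theta(\omega u^*)),\qquad b'=\exp(\theta(\omega'v^*)).$$
Both $u^*$ and $b$ are nonconstant, hence transcendental over $\mathbb C$. So $Q(u^*,-)$ and $Q(b,-)$ are nonzero polynomials.

- If $g$ is exponential, then $Q(b,v^*)=0$. Adjoin $b$ by (B), then $v^*$ by (A).
- If $g$ is logarithmic, then $Q(u^*,b')=0$. Adjoin $b'$ by (A), then $v^*$ by (B).
- If $g$ is mixed, then $Q(b,b')=0$. Adjoin $b$ by (B), $b'$ by (A), and $v^*$ by (B).

Thus $w^*$ and $w'^*$ lie in one good algebra. They have the same image under $\rho$, so they are equal. ∎

We may now write $f^*$ for any $f\in C_d$.

**Definition 4.2.** For $f\in C_1$, let $\mathsf{depth}(f)$ be the value of $f^*$ when the variable of level $n$ is set to $n$, for every $n$.

This operator is conservative. If $w$ is a formula for $f(u,x)$, then replacing each occurrence of $x$ in $w$ by its level gives a formula for $u\mapsto\mathsf{depth}(f(u,-))$.

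### 4.2. The exact boundary for Taylor rules

**Theorem 4.3.** *For an elementary library $\Sigma$, the following are equivalent.*

1. *$\Sigma$ is algebraic.*
2. *Every conservative operator has a correct $(k,R)$-rule for all $k,R\ge1$.*
3. *Every conservative operator has a correct $(k,R)$-rule for some $k,R\ge1$.*

*If they fail, there is one operator for which every rule, at every $(k,R)$, gets some first derivative wrong. This remains so if rules may be arbitrary set-theoretic functions.*

*Proof.* Theorem 3.3 gives (1)⇒(2), and (2)⇒(3) is immediate.

Suppose that some operation $g$ is not algebraic. We may assume that it has weight $\kappa=\pm1$. For if $g$ is mixed, then $y=e^{\omega'g}$ is algebraic over the differential field $\mathbb C(e^{\omega z})$, and hence so is $g'=y'/(\omega'y)$. Since $g$ is not affine, $g'$ is nonconstant. We can add $g'$ as an exponential operation without changing any $C_d$, and use it in place of $g$.

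Choose $z_0$ with $g'(z_0)\neq0$. Let $q$ be the Taylor polynomial of order $R$ of $z\mapsto g(z_0+z)$ at zero. Consider the programs
$$t_1=\mathsf{depth}(\lambda x.\,g(z_0+hx)),\qquad t_2=\mathsf{depth}(\lambda x.\,q(hx)).$$
They denote $g(z_0+\kappa h)$ and $g(z_0)$, so their derivatives at $h=0$ differ.

The two bodies differ by $h^{R+1}$ times a smooth function of $(h,x)$. Their Taylor representations therefore agree whenever the jet supplied for $h$ has value zero, whatever jet is supplied for $x$. Supply the jet at zero of the first coordinate. Any rule then receives the same function in both programs, and returns the same answer. ∎

## 5. Analysis of arbitrary structure-preserving macros

Theorem 4.3 leaves open the possibility of a different macro that carries other information alongside each real. We show that functions can carry enough information and that tuples cannot.

### 5.1. A correct macro that sends reals to functions

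For elementary $\Sigma$, define a macro $\mathcal E$ from $L(\Sigma)+\mathsf{depth}$ to $L(\Sigma)$ that passes the current level as an argument:
$$\begin{aligned}
\mathcal E(\mathbf{real})&=\mathbf{real}\to\mathbf{real},\\
\mathcal E(\mathsf{op}(t_1,\dots,t_n))&=\lambda s.\,\mathsf{op}\big(\mathcal E(t_1)(s+\kappa),\dots,\mathcal E(t_n)(s+\kappa)\big),\\
\mathcal E(\mathsf{depth})&=\lambda F.\,\lambda s.\,F\,(\lambda r.\,r-s)\,s .
\end{aligned}$$
We call $s$ the *index*.

**Lemma 5.1.** *Let $t$ be a first-order program of $L(\Sigma)+\mathsf{depth}$, and let $\xi_1,\dots,\xi_d:\mathbb R\to\mathbb R$ be arbitrary functions. In the set-theoretic semantics, the value of $\mathcal E(t)$ on these inputs at index $s$ is $[\![t]\!]^*$ evaluated at $x_{j,n}=\xi_j(s+n)$.*

*Proof.* Both sides respect $\beta\eta$-equality, so we use induction on the normal forms
$$t::=x\mid\mathsf{op}(t,\dots,t)\mid\mathsf{depth}(\lambda x.\,t).$$
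Variables and operations follow from the recursion for $(-)^*$. For $t=\mathsf{depth}(\lambda x.u)$, the induction hypothesis gives $[\![u]\!]^*$ with the level-$n$ copy of $x$ set to $(s+n)-s=n$. This is $[\![t]\!]^*$, by the formula for $[\![t]\!]$ described after Definition 4.2. ∎

**Proposition 5.2.** *For all $k,R\geq1$, the macro $\mathcal E;\mathcal D_{(k,R)}$ computes the Taylor representation of every first-order program of $L(\Sigma)+\mathsf{depth}$. It sends $\mathbf{real}$ to $\mathbf{real}^J\to\mathbf{real}^J$. Inputs are supplied as constant functions, and the output is read at zero.*

*Proof.* By Lemma 5.1, the term $\mathcal E(t)[\lambda s.x_j/x_j]_j\;0$ denotes $[\![t]\!]$. It is a first-order program of $L(\Sigma)$, so the correctness theorem of [HSV22] applies. ∎

### 5.2. No finite width suffices

**Theorem 5.3.** *Let $\Sigma$ be an elementary library with a nonconstant exponential operation. Let $\Sigma'$ be an elementary library with no logarithmic operations. No structure-preserving macro of finite width from $L(\Sigma)+\mathsf{depth}$ to $L(\Sigma')+\mathsf{depth}$ computes first derivatives. In particular, this holds when both libraries consist of constants, $+$, $*$ and $\varsigma$.*

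*Proof.* Suppose that $\mathcal M$ has width $m$ and computes first derivatives. We extract from it a way for two parties to compute an inner product in $\mathbb R^N$ by exchanging $O(\log N)$ reals, and then show that this is impossible.

*The test program.* Let $g$ be the exponential operation, choose $z_0$ with $g'(z_0)\ne0$, and put
$$\ell(u)=\frac{g(z_0+u)-g(z_0)}{g'(z_0)},\qquad q(a,x)=\sum_{j=1}^N a_j\prod_{\substack{1\le i\le N\\ i\ne j}}\frac{x-i}{j-i}.$$
Then $\ell(0)=0$, $\ell'(0)=1$ and $q(a,i)=a_i$. Bracket the sums and products in $q$ as balanced trees, so that $q$ has height $O(\log N)$. Writing $\ell^i$ for the $i$-fold iterate, define
$$t_N=\mathsf{depth}\Big(\lambda x.\ \mathbf{let}\ y=q(a,x)\ \mathbf{in}\ \sum_{i=1}^N b_i*\ell^i(h*y)\Big).$$
In the $i$-th summand $x$ has level $i$. So $t_N$ denotes $\sum_i b_i\,\ell^i(ha_i)$, whose derivative in $h$ at zero is $a\cdot b$.

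Seed $h$ with $(0,1)$, and seed the other inputs with zero tangent. We obtain a target program of the form
$$\Pi=\mathsf{read}\big(\mathcal M(\mathsf{depth})(\lambda X.\ G(b,U(a,X)))\big),\qquad [\![\Pi]\!](a,b)=a\cdot b.$$
Here $U$ and $G$ are $m$-tuples of first-order programs, obtained from $q$ and from the sum.

The terms $\mathcal M(+)$, $\mathcal M(*)$ and $\mathsf{seed}$ denote fixed tuples of formulas, by conservativity. Each translated constant denotes a tuple of constants. Thus $[\![U]\!]$ is given by formulas of height at most $H=O(\log N)$. All weights in $\Sigma'$ are $0$ or $1$, so $[\![U]\!]^*$ involves only the levels $0,\dots,H$.

*Evaluation by levels.* Put $\mathcal M(\mathsf{depth})$ in normal form $\lambda F.\langle u_1,\dots,u_m\rangle$, where
$$u::=z\mid\mathsf{op}(u,\dots,u)\mid\mathsf{depth}(\lambda z.u)\mid\pi_j\big(F\langle u,\dots,u\rangle\big).$$
Let $e$ be the number of occurrences of $F$. It does not depend on $N$.

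Evaluate $\mathcal E(\Pi)$ at index $0$. For $b$, supply constant functions. For $a$, supply the function $\alpha$ with $\alpha(0)=a$ and $\alpha(s)=0$ for $s\ne0$. An inner product involves only level $0$, so by Lemma 5.1 the result is still $a\cdot b$.

The value of a subterm $u$ at an index $n\geq0$ is computed as follows.

- A variable $z$ has value $n-n_z$, where $n_z$ is the index at which its binder was evaluated.
- An operation uses its arguments at index $n+\kappa$.
- A term $\mathsf{depth}(\lambda z.u')$ uses $u'$ at index $n$, with $n_z=n$.
- For a call of $F$, let $X(n')$ be the value of its argument tuple at index $n'$, and put
$$Y(n')=[\![U]\!]^*\big((\alpha(n'+i),X(n'+i))_{0\le i\le H}\big).$$
By Lemma 5.1, the call returns $[\![G]\!]^*$ applied to $b$ and finitely many of $Y(n),Y(n+1),\dots$.

The final application of $\mathsf{read}$ likewise uses the $u_j$ at finitely many nonnegative indices.

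Indices never decrease. By induction on subterms, every value at a positive index is therefore independent of $a$. The same holds for $Y(n')$ with $n'>0$. Whenever a subterm is reached at index $0$, all enclosing binders have $n_z=0$. Hence $a$ enters the computation only through $e$ vectors $Y(0)$, one for each occurrence of $F$.

*The messages.* List these occurrences with inner ones before the ones enclosing them. For the $r$-th occurrence, evaluated with all enclosing $n_z=0$, put
$$\mu_r=(X(0),\dots,X(H))\in\mathbb R^{m(H+1)},\qquad \nu_r=Y(0)\in\mathbb R^m.$$
We have shown that:

- $\mu_r$ is a continuous function of $(b,\nu_1,\dots,\nu_{r-1})$;
- $\nu_r$ is a continuous function of $(a,\mu_r)$;
- $a\cdot b$ is a function of $(b,\nu_1,\dots,\nu_e)$.

Let $\tau(a,b)\in\mathbb R^c$ list all the $\mu_r$ and $\nu_r$, so that $c=em(H+2)=O(\log N)$.

*The contradiction.* Take $N>c$. There is no continuous injection $\mathbb R^N\to\mathbb R^c$, by the Borsuk–Ulam theorem [HSV22, Appendix A]. So $\tau(a,a)=\tau(a',a')$ for some $a\ne a'$. By induction on $r$, the inputs $(a',a)$ and $(a,a')$ produce this same list. Therefore $a'\cdot a=a\cdot a$ and $a\cdot a'=a'\cdot a'$. This gives $|a-a'|^2=0$, a contradiction. ∎

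## 6. Discussion: does AD determine canonical derivatives of higher-order functions?

We return to $L(\Sigma)$ without extra primitives, with the diffeological semantics of [HSV22]. The library need no longer be elementary.

### 6.1. Tangent vectors of programs

A *family* of type $\tau$ is a function $F:\mathbb R^d\to[\![\tau]\!]$ denoted by a term with $d$ real variables. Define
$$T_a(\tau)=\Big(\bigoplus_{F:\,F(0)=a}\mathbb R^{d_F}\Big)\Big/\operatorname{span}\big\{(\varphi;G,\ v)-(G,\ d\varphi(0)v)\big\},$$
where $\varphi$ ranges over tuples of formulas with $\varphi(0)=0$. This is the internal tangent space construction [CW14, §3.1], restricted to definable plots and reparametrizations.

Every program induces linear maps between these spaces by postcomposition. So every program has a derivative satisfying the chain rule, and between powers of $\mathbf{real}$ it is the usual one.

A *curve* is a term $h:\mathbf{real}\vdash\gamma:\tau$. Its *tangent* $[\gamma]$ is the class of $([\![\gamma]\!],1)$. Constant curves have zero tangent. The tangent of the diagonal of a family is the sum of the tangents of its coordinate axes.

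Let $\epsilon=(0,1,0,\dots,0)$. We say that $\mathcal D=\mathcal D_{(1,R)}$ *determines tangents at $\tau$* if any two curves with $[\![\mathcal D\gamma]\!](\epsilon)=[\![\mathcal D\delta]\!](\epsilon)$ have the same base point and tangent. For an $n$-ary operation, define its *remainder curve*
$$r_{\mathsf{op}}(h)=\lambda\langle x,y\rangle.\ \mathsf{op}(x+hy)-\mathsf{op}(x)-h\textstyle\sum_i y_i\,\partial_i\mathsf{op}(x)\ :\ \mathbf{real}^{2n}\to\mathbf{real}.$$

**Theorem 6.1.** *The macro $\mathcal D_{(1,1)}$ determines tangents at all types of $L(\Sigma)$ if and only if $[r_{\mathsf{op}}]=0$ for every operation. This holds if $\Sigma$ is algebraic.*

*Proof.* The body of $r_{\mathsf{op}}$ is $h^2$ times a smooth function. At $\epsilon$, its translation therefore agrees with that of the zero curve. This proves necessity.

For sufficiency, define terms $\mathsf{enc}_h:\tau\to\mathcal D\tau$ and $\mathsf{dec}_h:\mathcal D\tau\to\tau$ by induction on types. At $\mathbf{real}$, put $\mathsf{enc}_h(x)=(x,0)$ and $\mathsf{dec}_h(x,y)=x+hy$. Products are treated componentwise. At function types, put
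$$\mathsf{enc}_h(f)=\mathsf{dec}_h;f;\mathsf{enc}_h,\qquad \mathsf{dec}_h(F)=\mathsf{enc}_h;F;\mathsf{dec}_h.$$
Let $\sim_h$ be the logical relation generated by $x+hy\sim_h(x,y)$. A simultaneous induction on types shows that $a\sim_h\mathsf{enc}_h(a)$, and that $a\sim_hA$ implies $a=\mathsf{dec}_h(A)$.

Let $\gamma$ use the operations $\mathsf{op}_1,\dots,\mathsf{op}_m$, with remainder curves $r_1,\dots,r_m$. Take fresh function variables $z_1,\dots,z_m$, and let $\mathcal D^z$ be the variant of $\mathcal D$ that translates $\mathsf{op}_j$ as
$$(x,y)\mapsto\Big(\mathsf{op}_j(x)+z_j(x,y),\ \textstyle\sum_i y_i\,\partial_i\mathsf{op}_j(x)\Big).$$
Put $\Phi(h,z)=\mathsf{dec}_h([\![\mathcal D^z\gamma]\!](\epsilon))$, which is denoted by a term. When $z_j=r_j(h)$, each operation is $\sim_h$-related to its translation. Since $h\sim_h\epsilon$, the fundamental lemma of logical relations gives
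$$[\![\gamma]\!](h)=\Phi(h,r_1(h),\dots,r_m(h)).$$

Thus $\gamma$ is the diagonal of the family $\Phi(h,r_1(h_1),\dots,r_m(h_m))$. Its $h_j$-axis is the image of $r_j$ under a program, so it has zero tangent. As $r_j(0)=0$, the remaining axis is
$$h\mapsto\mathsf{dec}_h\big([\![\mathcal D\gamma]\!](\epsilon)\big).$$
This curve has the base point and tangent of $\gamma$, and it depends only on $[\![\mathcal D\gamma]\!](\epsilon)$.

Finally, let $\Sigma$ be algebraic. Lemma 3.2 with $R=1$ writes $r_{\mathsf{op}}$ as the diagonal of a two-parameter family that vanishes on both axes. So $[r_{\mathsf{op}}]=0$. ∎

### 6.2. Enlarging the library does not help

One might try to remove the undetected tangents by adding more special functions. An arithmetic obstruction prevents this as long as (N) holds.

**Theorem 6.2.** *Let $\Sigma$ be any library. Suppose that some $g\in C_1$ has the following property: for infinitely many primes $p$, the number $g^{(p)}(0)$ is rational, with numerator and denominator prime to $p$. Then no $\mathcal D_{(1,R)}$ determines tangents at $\mathbf{real}\to\mathbf{real}$. This applies whenever $\Sigma$ defines $\varsigma$, $\exp$, $\sin$, $\arctan$ or $\int_0^ze^{-s^2}ds$.*

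*Proof.* Let $q$ be the Taylor polynomial of $g$ of order $R$ at zero, and put $c(h)=\lambda x.\,g(hx)-q(hx)$. At $\epsilon$, its translation agrees with that of the zero curve. We show that $[c]\ne0$.

Otherwise there is a finite identity in the direct sum,
$$(c,1)=\sum_j\big((\varphi_j;G_j,\ v_j)-(G_j,\ d\varphi_j(0)v_j)\big).\tag{2}$$
Regard each family in (2) as an element of some $C_{d+1}$.

*Removing first derivatives.* Let $W$ be the span of the functions $\partial_iG_j(0,-)$, where $\partial_i$ acts on the parameters. This is a finite-dimensional space of analytic functions, so the functionals $f\mapsto f^{(n)}(0)$ span its dual. Hence some functional
$$\mu(f)=f(1)-\sum_{n\le M}\beta_nf^{(n)}(0)$$
vanishes on $W$. For a family $F$, put $\tilde F(u)=\mu(F(u,-))$. Then $\tilde F\in C_d$ and $d\tilde G_j(0)=0$. Also, $\tilde c$ differs from $g$ by a polynomial.

*A finitely generated ring.* For any $f\in C_d$, all partial derivatives of $f$ at zero lie in one finitely generated subring of $\mathbb R$. To see this, use (N) to write $f$ and the derivatives of the generators as polynomials in the generators. Take the ring generated by the coefficients of these polynomials and the values of the generators at zero.

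So some finitely generated ring $K\subseteq\mathbb R$ contains the entries of the $v_j$ and all derivatives at zero of $\tilde c$, the $\tilde G_j$ and the $\varphi_j$.

*An additive invariant.* Fix a prime $p$. For a family $F$ in (2) and $v\in K^{d_F}$, define
$$\lambda_p(F,v)=(v\cdot\partial)^p\tilde F(0)\equiv\sum_i v_i^p\,\partial_i^p\tilde F(0)\pmod{pK}.$$
This is additive in $v$ modulo $pK$.

Put $\psi(s)=\varphi_j(sv_j)$. The Faà di Bruno formula gives
$$\lambda_p(\varphi_j;G_j,\ v_j)=\sum_{\pi}d^{|\pi|}\tilde G_j(0)\big[\psi^{(|B|)}(0)\big]_{B\in\pi},$$
where $\pi$ ranges over the partitions of the set $\mathbb Z/p$. Translation permutes these partitions without changing their summands. All its orbits have size $p$, except for the one-block partition and the partition into singletons. The former contributes zero because $d\tilde G_j(0)=0$. The latter contributes $\lambda_p(G_j,d\varphi_j(0)v_j)$.

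Applying $\lambda_p$ to (2) therefore gives $\tilde c^{(p)}(0)\in pK$. Hence $g^{(p)}(0)\in pK$ for all large $p$. By the hypothesis on $g$, infinitely many primes are invertible in $K$.

This is impossible. By the Nullstellensatz, $K\otimes\mathbb Q$ maps to a number field. The image of $K$ lies in the ring of integers of that field with one positive integer inverted, and only finitely many primes are invertible there.

*The examples.* For odd $p$, the $p$-th derivatives at zero of $\exp$, $\sin$, $\arctan$ and $\int_0^ze^{-s^2}ds$ are respectively
$$1,\qquad\pm1,\qquad\pm(p-1)!,\qquad\pm\frac{(p-1)!}{((p-1)/2)!}.$$
For the sigmoid, put $y=e^z$ and work in $\mathbb Z[y,1/(1+y)]$ with $\partial=y\,d/dy$. Modulo $p$, the operator $\partial^p-\partial$ is a derivation that kills $y$, so it vanishes. Evaluating at $y=1$ gives $\varsigma^{(p)}(0)\equiv\frac14$ modulo $p\,\mathbb Z[\frac12]$. ∎

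## 7. Discussion and future work

### 7.1. Summary

Smoothness and correctness are proved in [HSV22] by two similar logical relations. Our example separates these properties. A language can be extensional, define only analytic first-order functions, and define all their derivatives, while having no AD macro of finite width into itself. Among elementary libraries, Taylor rules exist for all conservative operators exactly in the algebraic case.

### 7.2. Scope of the results

**The role of diffeology.** The operator $\mathsf{depth}$ acts on definable functions. With the sigmoid present, it has no diffeologically smooth extension to all smooth functions. Indeed, the two arguments in the introduction differ by $h^2$ times a smooth function, so such an extension would give them equal derivatives at zero. Diffeological smoothness is thus a stronger requirement on a primitive than keeping all programs smooth.

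**Other target languages.** Theorem 5.3 concerns products and functions over an elementary library with $\mathsf{depth}$. Its proof uses the absence of negative weights. We do not know whether logarithmic operations, or further higher-order primitives in the target, permit some other macro of finite width. By Theorem 4.3, no extensional rule repairs $\mathcal D_{(k,R)}$ itself.

**All Noetherian libraries.** Theorems 6.1 and 6.2 suggest that dual numbers determine tangents only for algebraic libraries. We have not proved this in general. Our method would require showing that congruences like the one above force a solution of a polynomial differential equation to be algebraic. That is a question of the same kind as the Grothendieck–Katz conjecture and its nonlinear variants [LL25].

## Appendix A. Two facts about algebraic operations

**Lemma A.1.** *Let $g:\mathbb R^n\to\mathbb R$ be analytic and algebraic, and let $u_1,\dots,u_n:\mathbb R^d\to\mathbb R$ be analytic. Then $g(u)$ is algebraic over $\mathbb C[u_1,\dots,u_n]$.*

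*Proof.* Let $Q(z,g(z))=0$ with $Q\ne0$. Choose a multi-index $\alpha$ of least order such that $(\partial_z^\alpha Q)(u,Y)$ is a nonzero polynomial in $Y$. One exists, since a suitable derivative of top order in $z$ is a nonzero polynomial in $Y$ alone.

Apply $\partial^\alpha$ to the identity $Q(z,g(z))=0$ and substitute $z=u$. Every term other than $(\partial_z^\alpha Q)(u,g(u))$ has a factor $(\partial_z^\beta\partial_Y^jQ)(u,g(u))$ with $|\beta|<|\alpha|$. These factors vanish by minimality. So $(\partial_z^\alpha Q)(u,g(u))=0$. ∎

*Proof of Lemma 3.2.* Let $A\subseteq C_d$ be an algebra for $f$ as in (N). It is a domain, and by Lemma A.1 it is algebraic over $\mathbb R[x]$. Its module of Kähler differentials $\Omega=\Omega_{A/\mathbb R[x]}$ is therefore finitely generated and torsion. So $\Omega$ has a nonzero annihilator $\mathfrak a$.

Each $\partial_i$ acts on $\Omega$ by $\partial_i(a\,db)=\partial_ia\,db+a\,d(\partial_ib)$. By the Leibniz rule, $\mathfrak a$ is closed under differentiation. Every nonzero element of $A$ divides a nonzero polynomial, so $\mathfrak a$ contains a nonzero polynomial, and hence a nonzero constant. Thus $\Omega=0$.

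Let $I$ be the kernel of multiplication $A\otimes_{\mathbb R}A\to A$, and put $\delta_i=1\otimes x_i-x_i\otimes1$. Since $I/I^2\cong\Omega_{A/\mathbb R}$ and $\Omega=0$, we have $I=\sum_iA\delta_i+I^2$, with $A$ acting on the first factor. Induction gives
$$A\otimes A=\sum_{|\alpha|\le R}A\,\delta^\alpha+I^{R+1}.$$
Apply this to $1\otimes f$, and read tensors as functions of $(x,x')$. We obtain
$$f(x')=\sum_{|\alpha|\le R}c_\alpha(x)(x'-x)^\alpha+\Delta(x,x'),$$
where $\Delta$ is a finite sum of products of $R+1$ functions in $C_{2d}$ that vanish on the diagonal. In particular, $\Delta=O(|x'-x|^{R+1})$ locally. So the $c_\alpha(x)$ are the Taylor coefficients of $f$ at $x$. ∎
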